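# A Short Proof of the Strong NP-Hardness of Max-Min Fairness Linear Transceiver Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a multi-input multi-output (MIMO) interference channel in which each user sends one data stream under its own power budget. Liu, Dai, and Luo proved that deciding whether linear transceivers can give all users a target signal to interference plus noise ratio (SINR) is strongly NP-hard if there are at least two antennas at one end of each link and at least three at the other. We give a short proof by a transformation from vertex cover. It uses one user per vertex and one further user, all channel entries are 0 or 1, and its only analytic tool is the Cauchy–Schwarz inequality. No gadget or rounding estimate is needed. The proof works for every fixed positive rational target, over the real or the complex numbers, whenever every node has at least two antennas. It therefore also recovers the later two-antenna theorem of Liu.

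**Index Terms**

Beamforming, computational complexity, max-min fairness, MIMO interference channel, vertex cover.

## I. Introduction

When several wireless links share a channel, a natural fairness criterion is to choose the transmit and receive beamformers so that the worst SINR is as large as possible. The difficulty of this problem depends on the antenna numbers. It can be solved in polynomial time if all receivers have one antenna [5], [6], or if all transmitters do [7].

With multiple antennas at both ends, three hardness proofs are closest to ours. Liu, Dai, and Luo [1, Theorem 3.1] proved strong NP-hardness when one side has at least two antennas and the other at least three. They transform from 3SAT, using variable users, clause users, and six types of crosstalk matrices. A truth assignment is recovered by rounding the transmit beamformers and estimating the resulting SINR.

Razaviyayn, Hong, and Luo [2] proved NP-hardness with two antennas per node, for complex channels and a variant in which the transmit covariance matrices are designed. Their transformation from 3SAT rests on two lemmas, which show that a five-user network has only two optimal strategies.

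Liu [3, Theorem 4] obtained strong NP-hardness of the single-stream problem with two antennas per node, for both real and complex channels, from MAX-2UNANIMITY. The details are left to the reader, who is referred to two other proofs in that paper. One of these, for two-carrier power control, uses five types of users and a lemma that confines each pair of variable users to two power allocations.

The contribution of this paper is a simpler proof of the theorem of [1], in the two-antenna form stated in [3]. Each of the arguments above brings the beamformers to a discrete form, by rounding or by a gadget. We avoid that step. Each vertex of a graph becomes a user with just enough power to reach the target in the absence of interference. Every crosstalk term at that user must then vanish, and these vanishing products already specify a vertex cover. One more user bounds the size of the cover.

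Some ingredients come from earlier work. Representing vertices by users and edges by crosstalk links is the idea of the independent set transformations in [8] and [4], for sum rate and for degrees of freedom respectively. Crosstalk matrices with a single nonzero entry appear in [1]. A "super user" that limits a total power through the interference it receives appears in [3, proof of Theorem 2], and we keep that name.

*Notation:* Vectors and matrices are written in bold. The superscripts $T$ and $\dagger$ denote transpose and conjugate transpose, $\bar a$ is the conjugate of $a$, and $\|\cdot\|$ is the Euclidean norm. The first two coordinate vectors, in whichever dimension is required, are $\mathbf e_1$ and $\mathbf e_2$. The field $\mathbb F$ is either $\mathbb R$ or $\mathbb C$.

## II. Problem Formulation

Let $\mathcal K$ be a finite set of users. User $k$ has $N_k$ transmit antennas, $M_k$ receive antennas, a power budget $P_k$, and a noise power $\sigma_k^2>0$. Transmitter $j$ reaches receiver $k$ through the matrix $\mathbf H_{kj}\in\mathbb F^{M_k\times N_j}$. Given transmit beamformers $\mathbf v_k\in\mathbb F^{N_k}$ and receive beamformers $\mathbf u_k\in\mathbb F^{M_k}$, user $k$ obtains

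$$
\mathrm{SINR}_k=\frac{|\mathbf u_k^\dagger\mathbf H_{kk}\mathbf v_k|^2}{\sigma_k^2\|\mathbf u_k\|^2+\sum_{j\ne k}|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j|^2}.
$$

The max-min fairness design problem is

$$
\begin{aligned}
\max_{\{\mathbf u,\mathbf v\}}\quad&\min_{k\in\mathcal K}\ \mathrm{SINR}_k\\
\text{s.t.}\quad&\|\mathbf u_k\|^2=1,\ \ \|\mathbf v_k\|^2\le P_k,\ \ k\in\mathcal K.
\end{aligned}\tag{1}
$$

A target $\zeta$ is *achievable* if some feasible point of (1) has $\mathrm{SINR}_k\ge\zeta$ for all $k\in\mathcal K$.

## III. Computational Complexity Analysis

As in [1], the antenna numbers are fixed and the number of users grows. To prove strong NP-hardness, it suffices to give a polynomial time transformation from an NP-complete problem that produces only polynomially bounded numbers [10].

We start from VERTEX COVER, whose NP-completeness [9] is the only outside result needed. An instance is a simple graph $(V,E)$ with $V=\{1,\dots,n\}$ and an integer $0\le s\le n$. The question is whether there is a *vertex cover*, that is, a set $C\subseteq V$ containing an endpoint of every edge, with $|C|\le s$.

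**Theorem 3.1:** Fix a rational target $\zeta>0$, and let every transmitter and every receiver have at least two antennas. For both $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$, deciding whether $\zeta$ is achievable is strongly NP-hard, even if all channel entries are 0 or 1. Hence problem (1) is strongly NP-hard.

*Proof:* Given $(V,E)$ and $s$, take $\mathcal K=\{0\}\cup V$, where user $0$ is the super user. Let $\mathbf A=\mathbf e_1\mathbf e_1^T$ and $\mathbf B=\mathbf e_2\mathbf e_2^T$, of size $M_k\times N_j$ when used for $\mathbf H_{kj}$. Set

$$
\mathbf H_{kk}=\mathbf A+\mathbf B\ \ (k\in V),\qquad
\mathbf H_{kj}=\mathbf A\ \ (\{k,j\}\in E),\qquad
\mathbf H_{0j}=\mathbf B\ \ (j\in\mathcal K),
$$

and let all other channel matrices be zero. Thus adjacent vertices interfere on the first antenna, and the super user hears everyone on the second. All noise powers are $1/\zeta$. The budgets are $P_k=1$ for $k\in V$ and $P_0=1+\zeta s$.

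Write $\mathbf u_k=(a_k,b_k,\dots)^T$ and $\mathbf v_k=(x_k,y_k,\dots)^T$. Since $\|\mathbf u_k\|=1$, the conditions $\mathrm{SINR}_k\ge\zeta$ read

$$
|\bar a_kx_k+\bar b_ky_k|^2\ \ge\ 1+\zeta\sum_{j:\,\{k,j\}\in E}|a_kx_j|^2,\qquad k\in V,\tag{2}
$$

$$
|b_0y_0|^2\ \ge\ 1+\zeta\,|b_0|^2\sum_{k\in V}|y_k|^2.\tag{3}
$$

We show that *$\zeta$ is achievable if and only if the graph has a vertex cover of size at most $s$.*

Let $C$ be such a cover. Choose $\mathbf u_k=\mathbf v_k=\mathbf e_2$ for $k\in C$ and $\mathbf u_k=\mathbf v_k=\mathbf e_1$ for $k\in V\setminus C$. Choose also $\mathbf u_0=\mathbf e_2$ and $\mathbf v_0=\sqrt{P_0}\,\mathbf e_2$. Every edge $\{k,j\}$ has an endpoint in $C$, so $a_kx_j=0$, and both sides of (2) equal 1. Condition (3) becomes $1+\zeta s\ge1+\zeta|C|$, which holds.

Conversely, let a feasible point of (1) satisfy (2) and (3), and put

$$
C=\{k\in V:\ a_kx_k=0\}.
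$$

By the Cauchy–Schwarz inequality, the left side of (2) is at most 1. Hence every edge $\{k,j\}$ has $a_kx_j=0$. If $a_k=0$ then $k\in C$, and if $x_j=0$ then $j\in C$. So $C$ is a vertex cover.

For $k\in C$, (2) gives $|y_k|^2\ge|b_ky_k|^2\ge1$. By (3) we have $b_0\ne0$, and dividing (3) by $|b_0|^2\le1$ yields

$$
1+\zeta s\ \ge\ |y_0|^2\ \ge\ 1+\zeta\sum_{k\in V}|y_k|^2\ \ge\ 1+\zeta|C|.
$$

Therefore $|C|\le s$.

The transformation takes polynomial time. Apart from fixed constants, the only number it produces is $1+\zeta s\le1+\zeta n$. The hardness is therefore strong. ■

The proof uses only $M_k\ge2$ and $N_k\ge2$, and these numbers may differ between users. In particular, both cases of [1, Theorem 3.1], namely $M_k\ge3,\ N_k\ge2$ and $M_k\ge2,\ N_k\ge3$, come from the same construction. Like that theorem, ours concerns exact achievability with one stream per user. We make no claim about approximation or about the covariance formulation of [2].

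The instances in [1] contain only fixed constants, whereas $P_0$ above grows with $s$. Strong NP-hardness permits this, but the same argument also gives constant data. Given a 3SAT formula with three distinct literals per clause, let $V$ be the set of all literals, and join each literal to its negation. Replace user $0$ by one super user per clause, with budget $1+2\zeta$, that hears only its own transmitter and those of its three literals, each through $\mathbf B$.

Applying the reasoning for (3) to each super user shows that $\zeta$ is achievable exactly when some vertex cover contains at most two literals of each clause. This is equivalent to satisfiability. The false literals of a satisfying assignment form such a cover. Conversely, the literals outside such a cover meet every clause and include no complementary pair, so they can all be made true.

## IV. Conclusion

We have given a direct transformation from vertex cover to single-stream SINR feasibility in a MIMO interference channel with at least two antennas per node. Tight power budgets turn each edge into a vanishing product, and one super user bounds the size of the resulting cover. This proves the strong NP-hardness theorem of [1], together with its two-antenna extension in [3], for real and complex channels.
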